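# Inverting Argmax Coarsening: Latent-Class Effects from Hard Labels and Varying Base Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome is regressed on the argmax of a classifier's probability vector, and the vector itself is unavailable. We give conditions under which the resulting distortion can be removed without scores, true labels or a second measurement. The outcome has a constant-coefficient structural mean that excludes the score. The base rates of the $L$ classes are known and vary over a connected open set. The classifier combines them by Bayes' rule with a signal whose unknown law depends only on the class.

If the score is calibrated, label frequencies determine the confusion matrix, as a function of the base rates, up to $2^L-L-1$ constants. This count is sharp, and the constants vanish when the base rates fill a neighborhood of a vertex of the simplex. The effect vector is identified under a rank condition. For two classes, for finite-valued signals, and for base rates with full support, the condition says only that the base rates do not determine the label.

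With three or more classes calibration can be dropped: the effects are identified for an open dense set of signal laws. With two classes it cannot be dropped. Under the rank conditions and product-rate conditions on the nuisance estimates, the effects are estimable at rate $\sqrt n$.

**MSC2020 subject classifications:** Primary 62G05, 62G20; secondary 62H30, 62P25.

## 1. Introduction

Disparity audits often study a class that was imputed by someone else. A classifier combines a name with the composition of a neighborhood, forms a probability vector $p$, and records the most likely class. Kurbucz (2026) shows that, under calibration and an exclusion restriction, regression on this label converges to $\mathcal A_h\tau$ instead of the effect vector $\tau$. The usual interval then loses its coverage. The coarsening operator $\mathcal A_h$ can be computed from $p$ and the controls.

An analyst who has $p$, however, can regress on it. The distortion matters most when only the label survives, because the names were removed or the classifier is proprietary. Can the coarsening be undone in that case?

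Existing corrections use further information about the classifier or the classes. This may be a fitted latent-class model (Bolck et al., 2004), true labels for a subsample (Angelopoulos et al., 2023), the individual probabilities (McCartan et al., 2025), or several imperfect measurements (Egami and Shin, 2026). The classical alternative uses a variable that moves prevalence and leaves the misclassification rates fixed (Mahajan, 2006; Lewbel, 2007; Hu, 2008). Geography cannot play that role for an argmax label. When a class becomes locally more common, the classifier assigns it on weaker evidence, so the error rates move too.

We use this movement as the source of identification. Suppose the base rates are known and vary continuously, and the remaining evidence is independent of the controls given the class. These are the premises behind Bayesian Improved Surname Geocoding (Elliott et al., 2009), with geography idealized as a continuum. A small change in base rates relabels only the units that are near a tie. This gives a linear system of differential equations for the confusion matrix, valid for every law of the evidence.

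Our first result solves that system for a calibrated classifier (Theorem 1). Two classifiers with the same label frequencies have joint class–label distributions that differ by

$$
\sum_{|S|\ge2}c_S\Big(\prod_{j\in S}r_j\Big)^{1/|S|}B_S. \tag{1}
$$

Here $r$ is the vector of base rates, $B_S$ is the Laplacian of the complete graph on the set of classes $S$, and the $c_S$ are constants. An unknown matrix-valued function is thus reduced to finitely many numbers. They are all zero if the base rates fill a neighborhood of a vertex of the simplex.

The second result adds the structural mean and identifies $\tau$ under a rank condition, however small the range of the base rates (Theorem 3). For two classes, or for evidence with finitely many values such as a surname, the condition holds exactly when the label is not a function of the base rates.

The third result removes calibration when there are at least three classes (Theorem 4). The argmax structure then identifies $\tau$ for an open dense set of signal laws, which includes classifiers that misread their evidence badly. With two classes the scale of $\tau$ can be lost (Proposition 5). Under standard nuisance rate conditions, both routes give $\sqrt n$-consistent estimators (Theorem 6).

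In the proxy literature, Dong et al. (2025) and Xin et al. (2026) document that the errors of imputed labels vary with local composition. Xin et al. also express the regression bias through a confusion matrix, which they take as given. Kallus et al. (2022) obtain bounds without an exclusion restriction. When misclassification varies with an instrument, Acerenza et al. (2021) obtain bounds, or identification under parametric restrictions.

Several ingredients are borrowed. Hansen and McMahon (2013) use variation in priors to identify the expertise and preference parameters of a Bayesian decision maker. Theirs is the closest use of the idea that we know; here the signal law is nonparametric and the number of classes is arbitrary. Lu (2016) recovers private information from choices across varying menus, whereas here the prior varies and changes the distribution of the signal as well. The two relations in Lemma 1 are the symmetry of additive random utility models (McFadden, 1981) and the multiclass form of the fact that the slope of a likelihood-ratio ROC curve equals its threshold (Green and Swets, 1966). Those facts concern class-conditional choice probabilities, which we never observe. Our contribution is to determine what they imply for the observed mixture and for $\tau$.

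Section 2 gives the model. Sections 3 and 4 treat the confusion matrix and the effects under calibration, and Section 5 drops calibration. Section 6 covers inference and Section 7 discusses scope. Proofs are in the supplement.

## 2. Model and Assumptions

There are $L=K+1\ge2$ classes. Membership $G$ is unobserved and has one-hot vector $g\in\mathbb R^L$. The base rates $r(X)=\mathbb E[g\mid X]$ are known and positive. An unobserved score $p$ lies in the probability simplex. The label is $H=\arg\max_kp_k$, with ties going to the smallest index, and its one-hot vector is $h$. We observe i.i.d. copies of $(Y,X,H)$. Class $L$ is the reference, so effects lie in $\Theta=\{t\in\mathbb R^L:t_L=0\}$, which we identify with $\mathbb R^K$.

Let $Z=(\log\{r_k(X)/r_L(X)\})_{k\le K}$. We regard the base rates as functions of $z\in\mathbb R^K$, writing $r_k(z)=e^{z_k}/\sum_je^{z_j}$ with $z_L=0$.

**Assumption 1** (Structural conditional mean). $\mathbb E[Y^2]<\infty$, and $\mathbb E[Y\mid G,p,X]=\mu(X)+\tau^\top g$ for a measurable $\mu$ and some $\tau\in\Theta$.

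**Assumption 2** (Stable signal). $p_k=r_k(X)s_k/\sum_jr_j(X)s_j$, where the signal $s$ takes values in the closed simplex and is independent of $X$ given $G$.

**Assumption 3** (Conditional calibration). $\mathbb E[g\mid p,X]=p$.

**Assumption 4** (Varying base rates). $Z$ has a positive Lebesgue density $f$ on a nonempty connected open set $U\subseteq\mathbb R^K$.

Assumptions 1 and 3 are the identifying assumptions of Kurbucz (2026). Assumptions 2 and 4, with knowledge of $r$, replace observation of $p$.

Write $P_j$ for the law of $s$ in class $j$, and call $(P_1,\dots,P_L)$ the *signal law*. It is unknown and need not have a density. Put $\nu=\sum_jP_j$. By Bayes' rule, the posterior probability of class $j$ given $(s,X)$ is proportional to $r_j\,dP_j/d\nu$. Under Assumption 2, calibration is therefore equivalent to

$$
P_j(ds)=s_j\,\nu(ds),\qquad j=1,\dots,L. \tag{2}
$$

A quantity is *identified* if it is the same in all models that satisfy the stated assumptions and share $r$ and the law of the observables. Competing models are not required to satisfy any rank condition.

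### What the labels reveal

Let $I_k(z,s)$ indicate that label $k$ is assigned at $(z,s)$. For $z\in\mathbb R^K$ define

$$
Q_{jk}(z)=\int I_k(z,s)\,P_j(ds),\qquad J_{jk}=r_jQ_{jk},\qquad q_k=\sum_jJ_{jk},\qquad C=J-rq^\top .
$$

Thus $Q$ is the confusion matrix, $J$ is the joint distribution of class and label, $q$ holds the label frequencies, and $C=\operatorname{Cov}(g,h\mid Z=z)$. Under Assumptions 1 and 2, $\mathbb E[h\mid X]=q(Z)$ and $\operatorname{Cov}(h,Y\mid X)=C(Z)^\top\tau$. Averaging given $Z$,

$$
\Gamma(z):=\operatorname{Cov}(h,Y\mid Z=z)=C(z)^\top\tau. \tag{3}
$$

The data determine $q$ and $\Gamma$ on $U$. Both factors on the right of (3) are unknown.

Let $\partial_k=\partial/\partial z_k$ for $k\le K$, let $\partial_L=-\sum_{k\le K}\partial_k$, and define

$$
T_kF=\partial_kF+r_kF,\qquad k=1,\dots,L.
$$

These operators commute and sum to the identity. Derivatives are distributional, equalities of functions hold almost everywhere, and $1_{ij}=\mathbf 1\{i=j\}$.

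**Lemma 1** (Tie relations). *Under Assumption 2, for all $i,j,k$,*

$$
(T_i-1_{ij})J_{jk}=(T_k-1_{kj})J_{ji}. \tag{4}
$$

*If Assumption 3 also holds, then for $j\ne k$,*

$$
(T_j-1)J_{jk}=(T_k-1)J_{kj}. \tag{5}
$$

Summing (4) over $j$ gives

$$
J_{ik}-J_{ki}=T_iq_k-T_kq_i. \tag{6}
$$

The net flow of errors between any two classes can therefore be read from the label frequencies, even without calibration.

## 3. Identification of the Confusion Matrix

For a nonempty set of classes $S$ with indicator vector $\mathbf 1_S$, put

$$
\gamma_S=\prod_{j\in S}r_j^{1/|S|},\qquad B_S=|S|\operatorname{diag}(\mathbf 1_S)-\mathbf 1_S\mathbf 1_S^\top .
$$

Let $\mathcal G$ be the span of the $\gamma_S$ with $|S|\ge2$. Its dimension is $2^L-L-1$.

Say that $U$ *reaches face $j$* if it contains all base rates for which $r_j<\eta$ and the shares $(r_i/(1-r_j))_{i\neq j}$ lie in $O$, for some $\eta>0$ and some nonempty relatively open set $O$. For example, if $U$ contains all base rates with $r_L>1-\eta$, it reaches faces $1,\dots,K$.

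**Theorem 1** (Exact ambiguity). *Let Assumptions 2–4 hold.*

*(a) If another calibrated signal law gives the same $q$ on $U$, then its joint distribution $J'$ satisfies $J'-J=\sum_{|S|\ge2}c_S\gamma_SB_S$ on $U$, for constants $c_S$.*

*(b) Suppose $U$ is bounded and $(\log(s_k/s_L))_{k\le K}$ has a continuous positive density on $\mathbb R^K$ in class $L$. Then every vector $(c_S)$ in a neighborhood of zero arises in (a).*

*(c) If $U$ reaches face $j$, then $c_S=0$ for all $S\ni j$. If $U$ reaches $K$ faces, then $J$ is identified on $U$.*

Part (a) uses no outcome data. Part (b), which covers Gaussian log-likelihood ratios, shows that the count cannot be reduced. Part (c) holds because a geometric mean involving $r_j$ tends to zero too slowly to describe a subset of class $j$.

**Corollary 2** (Recovering the operator). *Let Assumptions 2–4 hold. If $U$ reaches $K$ faces and $Z\in U$ almost surely, then the coarsening operator*

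$$
\mathcal A_h=\{\mathbb E\operatorname{Cov}(h\mid X)\}^{-1}\,\mathbb E\operatorname{Cov}(h,p\mid X),
$$

*with the reference coordinate deleted, is identified from $(X,H)$ whenever the inverse exists. If $U=\mathbb R^K$, the whole law of $(p,X)$ is identified from $(X,H)$.*

Estimation will use a dual form of Theorem 1(a). A *test function* is a smooth function with compact support in $U$.

**Lemma 2** (Dual form). *Let $\phi$ be a test function with $\int\phi\gamma\,dz=0$ for all $\gamma\in\mathcal G$. For each $j,k$ there is a vector $\omega$ of test functions such that $\int\phi\,C_{jk}\,dz=\int\omega^\top q\,dz$ for every calibrated signal law.*

The weights $\omega$ do not depend on the signal law, so they can be computed before any data are seen.

## 4. Identification of the Effect Vector

Since $\tau$ is the same at every $z$, equation (3) can separate it from the finitely many constants in (1).

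**Condition R.** There is no nonzero $\delta\in\Theta$ for which every coordinate of $C^\top\delta$ agrees on $U$ with an element of $\mathcal G$.

Call the label *nondegenerate* if $\max_kq_k<1$ on a subset of $U$ of positive measure. Signal laws carry the topology of weak convergence of each $P_j$.

**Theorem 3** (Identification from hard labels). *Let Assumptions 1–4 hold.*

*(a) Condition R depends only on $q$ restricted to $U$. If it holds, $\tau$ is identified.*

*(b) In each of the following cases, Condition R holds if and only if the label is nondegenerate:*

- *(i) $L=2$;*
- *(ii) the signal takes finitely many values;*
- *(iii) $U=\mathbb R^K$, or $Q$ is real-analytic on $\mathbb R^K$.*

*(c) For every $U$, Condition R holds on an open dense subset of the calibrated signal laws.*

Case (ii) covers a classifier that reads a finite table of names. Case (iii) covers nonsingular Gaussian log-likelihood ratios. In neither case does the analyst need to know the form of the signal law.

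For two classes the proof gives an explicit formula, with primes denoting derivatives in $z$:

$$
\left(\frac{\Gamma_1}{\sqrt{r_1r_2}}\right)'=-\tau_1\sinh(z/2)\,q_1'. \tag{7}
$$

Everything in (7) other than $\tau_1$ is observable.

## 5. Identification without Calibration

Let $L\ge3$ and drop Assumption 3. The signal law is now arbitrary. In particular, the classifier may use a wrong surname table or unknown class-specific weights.

For $t\in\Theta$, a vector function $F$ and distinct classes $i,j,l$, define

$$
\Lambda_{ijl}(t,F)=(t_j-t_l)T_jT_lF_i+(t_l-t_i)T_lT_iF_j+(t_i-t_j)T_iT_jF_l .
$$

Let $F^t$ be the observable function with coordinates $F^t_i=\Gamma_i-(t_i-t^\top r)q_i$.

**Condition R′.** For all nonzero $t,\delta\in\Theta$, some $\Lambda_{ijl}(t,C^\top\delta)$ is nonzero on $U$.

**Theorem 4** (Three or more classes). *Let $L\ge3$, and let Assumptions 1, 2 and 4 hold.*

*(a) For every $t\in\Theta$ and every triple of distinct classes,*

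$$
\Lambda_{ijl}(t,F^t)=\Lambda_{ijl}\big(t,C^\top(\tau-t)\big). \tag{8}
$$

*Under Condition R′, $\tau$ is identified, and so is $J_{ik}$ on $U$ whenever $\tau_i\ne\tau_k$.*

*(b) Suppose $Q$ is constant on a nonempty open subset of $U$, as happens for every finite-valued signal. If on that subset each pair $j\ne l$ has a third class $i$ with $Q_{ji}\ne Q_{li}$, then Condition R′ holds.*

*(c) For every $U$, Condition R′ holds on an open dense subset of all signal laws.*

The hypothesis of (b) asks that any two classes be mistaken for some third class at different rates. When the effects are distinct, part (a) recovers the entire confusion matrix of an uncalibrated classifier on $U$.

The third class is needed.

**Proposition 5** (Two classes). *Let $L=2$, and let Assumptions 1–3 hold with $Y$ binary and with $\mu$ and $\mu+\tau_1$ bounded away from $0$ and $1$. For every $\lambda<1$ close enough to $1$, some model satisfying Assumptions 1 and 2 has effect $\tau/\lambda$, the same base rates, and the same law of $(Y,X,H)$.*

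## 6. Estimation and Inference

### 6.1 Moments and estimator

Integrating against test functions moves all derivatives onto known weights.

*With calibration.* Choose finitely many vectors $\phi_a$ of test functions orthogonal to $\mathcal G$, and put

$$
\Psi_a(t)=\int\phi_a^\top(\Gamma-C^\top t)\,dz .
$$

Then $\Psi(t)=W(\tau-t)$ for a matrix $W$ with $K$ columns. Call the choice *admissible* if $W$ has full column rank.

*Without calibration.* Choose finitely many pairs consisting of a triple and a test function. Let $\Psi_a(t)$ be the distribution $\Lambda_{ijl}(t,F^t)$ for the $a$th triple, applied to the $a$th test function. By (8), $\Psi(t)=\beta(t,\tau-t)$ for a bilinear map $\beta$. Put $W=\beta(\tau,\cdot)$. Call the choice *admissible* if, for some $\kappa>0$,

$$
\|\beta(t,\delta)\|\ge\kappa\|t\|\|\delta\|\qquad\text{for all }t,\delta\in\Theta. \tag{9}
$$

Admissible choices exist exactly under Conditions R and R′, respectively (Sections S5 and S6). By Lemma 2 in the first case and integration by parts in the second,

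$$
\Psi(t)=\int(\Phi_t\Gamma+\Xi_tq)\,dz .
$$

The matrices $\Phi_t(z)$ and $\Xi_t(z)$ are known, smooth, and supported in a compact set $V\subset U$. They are homogeneous polynomials in $t$, of degrees $0$ and $1$ with calibration and of degrees $1$ and $2$ without it.

Let $m(z)=\mathbb E[Y\mid Z=z]$. With all functions evaluated at $Z$, define

$$
\xi(t)=f^{-1}\big[\Phi_t\{(h-q)(Y-m)-\Gamma\}+\Xi_t(h-q)\big],
$$

and set $\xi(t)=0$ when $Z\notin V$. We cross-fit over a fixed number of equal folds, as in Chernozhukov et al. (2018), and compute

$$
\hat\Psi(t)=\frac1n\sum_{u=1}^n\Big\{\int(\Phi_t\hat\Gamma+\Xi_t\hat q)\,dz+\hat\xi_u(t)\Big\}.
$$

The $u$th summand uses estimates $\hat f,\hat m,\hat q,\hat\Gamma$ from outside the fold of unit $u$. With calibration, $\hat\tau$ minimizes $\|\hat\Psi(t)\|$, which is a linear least-squares problem. Without it, $\hat\tau$ minimizes $\|\hat\Psi(t)\|/\|t\|$ over $t\ne0$ to within $1/n$. The division removes the trivial root $t=0$.

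### 6.2 Sandwich limit

**Assumption 5** (Nuisance estimates). On $V$, the functions $f$, $1/f$, $\mathbb E[Y^2\mid Z]$, $1/\hat f$, $\hat m$, $\hat q$ and $\hat\Gamma$ are bounded by a constant. The four estimates are consistent in $L_2(V)$, and

$$
\|\hat f-f\|_2\big(\|\hat q-q\|_2+\|\hat\Gamma-\Gamma\|_2\big)+\|\hat q-q\|_2\|\hat m-m\|_2=o_P(n^{-1/2}).
$$

**Theorem 6** (Inference from hard labels). *Let Assumptions 1, 2, 4 and 5 hold, with an admissible choice of test functions.*

*(a) Under Assumption 3, the estimator that uses calibration satisfies*

$$
\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,\Omega),\qquad \Omega=W^+\,\mathbb E[\xi(\tau)\xi(\tau)^\top]\,W^{+\top}, \tag{10}
$$

*where $W^+=(W^\top W)^{-1}W^\top$.*

*(b) For $L\ge3$, the estimator that does not use calibration satisfies $\hat\tau-\tau=O_P(n^{-1/2})$. If $\tau\ne0$, it satisfies (10).*

*Where (10) is asserted, the plug-in estimate of $\Omega$ based on $\hat W=-\nabla\hat\Psi(\hat\tau)$ and the $\hat\xi_u(\hat\tau)$ is consistent. The Wald interval for $v^\top\tau$ then has nominal asymptotic coverage whenever $v^\top\Omega v>0$.*

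*Remark 1.* The rates in Assumption 5 require no smoothness of the signal law. Suppose that, on a neighborhood of $V$, the stated bounds on $f$, $1/f$ and $\mathbb E[Y^2\mid Z]$ hold and $f$ and $m$ are Hölder of order greater than $K^2/2$. Then Assumption 5 can be met for every signal law (Section S9).

### 6.3 Finitely many base rates

Actual geographies have finitely many cells. The identified set then shrinks in proportion to their spacing.

**Proposition 7** (Finite designs). *Fix a signal law and an admissible choice of test functions for either construction. Maintain Assumptions 1 and 2, and also Assumption 3 for the calibrated construction. In place of Assumption 4, suppose every point of $V$ is within distance $\Delta$ of an atom of $Z$. There are constants $c,\Delta_0>0$, depending only on the signal law and the test functions, such that for $\Delta\le\Delta_0$ every observationally equivalent effect $\tau'$ satisfies*

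$$
\|\tau'-\tau\|\le c\,\Delta\|\tau\|.
$$

## 7. Discussion

At a single base rate, an argmax label records only the region of the simplex in which a signal fell. Varying the base rates moves the boundaries of those regions through the signal distribution. Under the assumptions above, this recovers enough of the discarded information to correct both the coefficient and its interval.

### Scope and operating conditions

1. The exclusion restriction in Assumption 1 is maintained throughout. Nothing here protects against a direct effect of the signal on the outcome.
2. The base rates must be correct for the population analyzed. In Theorem 4, the rates used by the classifier may differ from them by class-specific constants, which are absorbed into $s$.
3. The signal must be stable across values of $X$ within a class. If it depends on some observed controls, the identification results apply within strata of those controls.
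4. Identification on a small set $U$ does not imply good precision there. We make no efficiency claim, and we have not studied finite-sample performance or the best choice of test functions.

We do not know whether Condition R holds for every calibrated signal law under which all labels occur on $U$. Coarsenings other than the argmax have different tie relations, and their counterparts of (1) remain to be found.

---

# Supplement to "Inverting Argmax Coarsening"

We use four elementary facts. Write $\sigma_{S,i}=\mathbf 1\{i\in S\}/|S|$.

**(F1)** For all classes $i,j,k$, we have $\partial_i(z_j-z_k)=1_{ij}-1_{ik}$. For fixed $k$, the coordinates $(z_i-z_k)_{i\ne k}$ preserve Lebesgue measure, and the $\partial_i$ with $i\ne k$ are their partial derivatives. Also $\partial_ir_j=r_j(1_{ij}-r_i)$, so

$$
T_i(\gamma_SF)=\gamma_S(\partial_i+\sigma_{S,i})F,\qquad (T_i-1_{ij})(r_jF)=r_j\partial_iF. \tag{S.1}
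$$

In particular, the $T_i$ commute.

**(F2)** Exponentials $e^{a^\top z}$ with distinct $a$ are linearly independent on every nonempty open set. Since $\gamma_S/r_L=\exp(\sum_{i\le K}\sigma_{S,i}z_i)$, so are the $\gamma_S$.

**(F3)** If $\delta\in\Theta$ is nonzero, it is nonconstant. The graph joining $j$ and $l$ when $\delta_j\ne\delta_l$ is then complete multipartite with at least two parts, and hence connected.

**(F4)** For each $s$, ties occur on a null set of $z$. By dominated convergence, $s\mapsto\int\phi(z)I_k(z,s)\,dz$ is continuous for every test function $\phi$. Hence $\int\phi\,Q_{jk}$ and $\int\phi\,C_{jk}$ are continuous in the signal law.

## S1. Proof of Lemma 1 (tie relations)

Fix $s$ and put $w(z)=\max_k(z_k+\log s_k)$. This function is Lipschitz, and $I_k=\partial_kw+1_{kL}$ almost everywhere. Hence $\partial_iI_k=\partial_kI_i$. Pairing with a smooth compactly supported function and integrating over $P_j$ gives

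$$
\partial_iQ_{jk}=\partial_kQ_{ji}. \tag{S.2}
$$

Multiply by $r_j$ and use (S.1) to obtain (4).

By (S.1), (S.2) and (2), the left side of (5) minus the right side is

$$
r_j\partial_jQ_{jk}-r_k\partial_jQ_{kk}=\int(r_js_j-r_ks_k)\,\partial_jI_k(\cdot,s)\,\nu(ds).
$$

If $s_k=0$, then $I_k=0$. Otherwise

$$
I_k=\prod_{i\ne k}\mathbf 1\{z_i-z_k<\log(s_k/s_i)\}
$$

almost everywhere. By (F1), $\partial_jI_k$ is zero when $s_j=0$, and is otherwise a measure carried by the hyperplane $r_js_j=r_ks_k$. The integrand therefore vanishes for every $s$. ∎

## S2. Proof of Theorem 1 (exact ambiguity)

**(a)** Fix $j\ne k$ and write $A_{jk}=T_jq_k-T_kq_j$.

*Equations for one entry.* By (6), $J_{kj}=J_{jk}-A_{jk}$. Substituting in (5) gives

$$
(T_j-T_k)J_{jk}=(1-T_k)A_{jk}. \tag{S.3}
$$

For $i\notin\{j,k\}$, relation (4) reads $T_iJ_{jk}=T_kJ_{ji}$. Combining it with (S.3) for the pair $(j,i)$ gives

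$$
T_i(T_j-T_i)J_{jk}=T_k(1-T_i)A_{ji}. \tag{S.4}
$$

Let $\mathcal I\subset\mathbb R[x_1,\dots,x_L]$ be the ideal generated by

$$
\sum_ix_i-1,\qquad x_j-x_k,\qquad x_i(x_j-x_i)\quad(i\ne j,k).
$$

By (S.3), (S.4) and $\sum_iT_i=1$, every $\pi\in\mathcal I$ satisfies

$$
\pi(T)J_{jk}=\sum_i\pi_i(T)q_i \tag{S.5}
$$

for polynomials $\pi_i$ that do not depend on the calibrated signal law.

*Splitting the system.* Compute modulo $\mathcal I$. We have $x_i^2\equiv x_ix_j$ for every $i$. Each monomial of $(\sum_ix_i)^{L+1}\equiv1$ contains a square, and so is congruent to a multiple of $x_j$. Hence there is a polynomial $y$ with $x_jy\equiv1$.

Put $e_i=x_iy$. Then $e_i^2\equiv e_i$, $x_i\equiv x_je_i$, and $e_j\equiv e_k\equiv1$. For $S\supseteq\{j,k\}$ define

$$
\Pi_S=\prod_{i\in S\setminus\{j,k\}}e_i\prod_{i\notin S}(1-e_i).
$$

These polynomials sum to $1$, and $x_i\Pi_S\equiv\mathbf 1\{i\in S\}x_j\Pi_S$. Summing over $i$ gives $\Pi_S\equiv|S|x_j\Pi_S$. Therefore

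$$
(x_i-\sigma_{S,i})\Pi_S\in\mathcal I\qquad\text{for all }i.
$$

Set $F_S=\gamma_S^{-1}\Pi_S(T)J_{jk}$. By (S.1),

$$
J_{jk}=\sum_{S\supseteq\{j,k\}}\gamma_SF_S,\qquad \partial_iF_S=\gamma_S^{-1}(T_i-\sigma_{S,i})\Pi_S(T)J_{jk}. \tag{S.6}
$$

By (S.5), the gradient of $F_S$ is a fixed linear differential operator applied to $q$.

*Comparing two signal laws.* Let $N=J'-J$. Since $q'=q$ on the connected set $U$, each $F_S'-F_S$ is constant there. Thus

$$
N_{jk}=-\sum_{S\supseteq\{j,k\}}c_S^{jk}\gamma_S\qquad(j\ne k).
$$

By (6), $N$ is symmetric on $U$, so $c_S^{jk}=c_S^{kj}$ by (F2). For distinct $i,j,k$, the relation $T_iN_{jk}=T_kN_{ji}$ and (F2) give $c_S^{jk}=c_S^{ji}$ whenever $S\supseteq\{i,j,k\}$. Hence $c_S^{jk}$ has one value $c_S$ for all pairs in $S$. The rows of $J$ and $J'$ both sum to $r$, so the rows of $N$ sum to zero. This determines the diagonal and gives (1).

**(b)** Put $\ell_k=\log(s_k/s_L)$, and let $\rho$ be the density of $\ell$ in class $L$. By (2), the part of $P_j$ in the interior of the simplex has density $e^{\ell_j}\rho$.

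Fix $S$ with $d=|S|\ge2$. Choose $\chi\in C_c^\infty(\mathbb R^K)$ equal to $\gamma_S$ on $U$, and define

$$
w_j=r_j^{-1}T_j\prod_{i\ne j}(T_i-1)\chi,\qquad \dot\rho_j(\ell)=(-1)^K(\partial_1\cdots\partial_Lw_j)(-\ell).
$$

Each $\dot\rho_j$ is smooth, has compact support, and integrates to zero. By (S.1),

$$
r_j\,\partial_1\cdots\partial_Lw_j=\prod_iT_i(T_i-1)\chi ,
$$

which does not depend on $j$. Evaluating at $-\ell$ gives $\dot\rho_j=e^{\ell_j}\dot\rho_L$. Adding a common multiple of $\dot\rho_j$ to each $P_j$ therefore preserves total mass and (2). Small multiples preserve positivity, because $\rho$ is bounded below on compact sets.

At $z$, label $k$ is assigned when $y=-\ell$ satisfies $y_i-y_k\ge z_i-z_k$ for all $i\neq k$, apart from a null set. By (F1), the integral of $\dot\rho_j$ over this orthant is $\partial_kw_j(z)$. The change in $J_{jk}$ per unit of perturbation is thus

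$$
r_j\partial_kw_j=(T_k-1_{jk})T_j\prod_{i\ne j}(T_i-1)\chi .
$$

On $U$ this is zero for $j\notin S$. For $j\in S$ it equals

$$
(\sigma_{S,k}-1_{jk})\,d^{-1}(d^{-1}-1)^{d-1}(-1)^{L-d}\gamma_S .
$$

The change in $J$ on $U$ is therefore a nonzero constant times $\gamma_SB_S$. Its columns sum to zero, so $q$ is unchanged on $U$. Small linear combinations over $S$ prove (b).

**(c)** For $k\ne j$, both $J_{jk}$ and $J'_{jk}$ lie in $[0,r_j]$. The continuous version of $N_{jk}$ given by (1) therefore satisfies $|N_{jk}|\le r_j$ throughout $U$.

Put $r_j=\theta/(1+\theta)$ and $r_i=v_i/(1+\theta)$ for $i\ne j$, with $v\in O$. Then

$$
(1+\theta)N_{jk}=\sum_{d=2}^La_d(v)\,\theta^{1/d}
$$

for coefficients $a_d(v)$ that do not depend on $\theta$. The sum is $O(\theta)$ as $\theta\downarrow0$, so every $a_d(v)$ is zero. Thus $N_{jk}$ vanishes on an open set, and (F2) gives $c_S=0$ for $S\supseteq\{j,k\}$. Since $k$ was arbitrary, $c_S=0$ for all $S\ni j$. Finally, a set of two or more classes meets every set of $K$ classes. ∎

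## S3. Proof of Corollary 2 (recovering the operator)

We have $\operatorname{Cov}(h\mid X)=\operatorname{diag}(q)-qq^\top$, evaluated at $Z$. Calibration gives $\operatorname{Cov}(h,p\mid X)=C(Z)^\top$. Theorem 1(c) now gives the first claim.

For the second, (2) shows that $s_k>0$ almost surely under $P_k$. For almost every $z$,

$$
Q_{kk}(z)=P_k\big(s_i/s_k\le r_k/r_i\text{ for all }i\ne k\big).
$$

When $U=\mathbb R^K$, this identifies the joint distribution function of $(s_i/s_k)_{i\ne k}$, and hence $P_k$. The signal law, the base rates and the law of $X$ determine the law of $(p,X)$. ∎

## S4. Proof of Lemma 2 (dual form)

On a connected open set, a smooth compactly supported function with zero integral is the divergence of a smooth compactly supported vector field (Lee, 2013, Theorem 17.30). So for $|S|\ge2$ we may write $\phi\gamma_S=\sum_{i\le K}\partial_i\psi_{S,i}$ with test functions $\psi_{S,i}$. For $j\ne k$, equation (S.6) gives

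$$
\int\phi J_{jk}\,dz=-\sum_{S\supseteq\{j,k\}}\sum_{i\le K}\langle\partial_iF_S,\psi_{S,i}\rangle .
$$

Each $\partial_iF_S$ is a fixed differential operator with smooth coefficients applied to $q$. Integration by parts puts the right side in the form $\int\omega^\top q\,dz$. The identities $J_{kk}=q_k-\sum_{j\ne k}J_{jk}$ and $C=J-rq^\top$ complete the proof. ∎

## S5. Proof of Theorem 3 (identification from hard labels)

**(a)** If two calibrated models have the same $q$ on $U$, then $C'-C=N$ has entries in $\mathcal G$ by Theorem 1(a). Condition R therefore holds for both or for neither. If they also have the same $\Gamma$, then $C^\top(\tau-\tau')=N^\top\tau'$ has coordinates in $\mathcal G$. Condition R forces $\tau'=\tau$.

**(b)** A degenerate label gives $C=0$ on $U$, so Condition R fails. For the converse, suppose that the label is nondegenerate and that $C^\top\delta$ has coordinates in $\mathcal G$ on $U$ for some $\delta\ne0$. We derive a contradiction in each case.

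*Case (i).* Put $a=C_{11}/\sqrt{r_1r_2}$. Then

$$
Q_{11}=q_1+ae^{-z/2},\qquad Q_{21}=q_1-ae^{z/2}.
$$

With primes denoting derivatives, (5) reads $e^zQ_{11}'=Q_{21}'$. Substitution gives

$$
a'=-\sinh(z/2)\,q_1' ,
$$

which together with (3) proves (7).

By hypothesis, $a$ is constant on $U$. Calibration gives $C_{11}=\operatorname{Cov}(p_1,\mathbf 1\{p_1\ge1/2\}\mid Z=z)$, which is positive wherever $0<q_1<1$. Hence $a>0$. On an interval in $U$ that avoids zero, $a'=0$ forces $q_1$ to be constant. Then $Q_{11}=q_1+ae^{-z/2}$ is strictly decreasing there. This is impossible, because $I_1(z,s)$ is nondecreasing in $z$.

*Case (ii).* Finitely many hyperplanes divide $\mathbb R^K$ into open cells on which $Q$ is constant and there are no ties. Choose a cell that meets $U$ and on which at least two labels occur. On that cell,

$$
(C^\top\delta)_k=\sum_{i<j}r_ir_j(\delta_i-\delta_j)(Q_{ik}-Q_{jk}). \tag{S.7}
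$$

After division by $r_L^2$, this is a combination of exponentials $e^{z_i+z_j}$ with distinct integer exponent vectors. Since $1/r_L=\sum_je^{z_j}$, an element of $\mathcal G$ divided by $r_L^2$ involves only non-integer exponent vectors. By (F2), every coefficient in (S.7) vanishes. By (F3), all rows of $Q$ are then equal, so $J_{jk}=r_jq_k$.

If $q_k>0$, then (2) and the absence of ties give, for each $j\ne k$,

$$
(r_k-r_j)q_k=J_{kk}-J_{jk}=\int(r_ks_k-r_js_j)I_k\,d\nu>0 .
$$

So $r_k$ is the unique largest base rate. This can hold for only one $k$, a contradiction.

*Case (iii).* By hypothesis or by analytic continuation, $(C^\top\delta)_k$ equals some $n_k\in\mathcal G$ on all of $\mathbb R^K$. By (2),

$$
J_{jk}=\int r_js_jI_k\,d\nu\le\int r_ks_kI_k\,d\nu\le r_k , \tag{S.8}
$$

so $n_k=O(r_k)$. Parametrize the approach to face $k$ as in the proof of Theorem 1(c). Then $a_0(v)+\sum_{d=2}^La_d(v)\theta^{1/d}=O(\theta)$ for every $v$, where the left side is $(1+\theta)n_k$. Hence $n_k=0$, and $C^\top\delta=0$ almost everywhere on $\mathbb R^K$.

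If all $P_j$ were equal, (2) would make $s$ constant and the label degenerate. So by (F3) there are classes $j,l$ with $\delta_j\ne\delta_l$ and $P_j\ne P_l$.

The first integral in (S.8) defines $J$ for all $r$ in the closed simplex. By dominated convergence, it is continuous at $r$ unless $\nu$ charges signals for which $\max_ir_is_i$ is positive and attained twice. On the edge joining vertices $j$ and $l$, this excludes only countably many points. At all other points of the edge,

$$
0=(C^\top\delta)_j=(\delta_j-\delta_l)C_{jj}.
$$

Since $P_j\ne P_l$, equation (2) shows that $s_j/(s_j+s_l)$ is not constant under $P_j+P_l$. Both labels therefore occur at every point of some interval of the edge. There $C_{jj}>0$, as in case (i), a contradiction.

**(c)** A linear functional that vanishes on the common kernel of finitely many others is a combination of them. Hence a locally integrable function agrees on $U$ with an element of $\mathcal G$ exactly when it is annihilated by all test functions orthogonal to $\mathcal G$. Since $\Theta$ is finite-dimensional, Condition R is equivalent to the existence of an admissible choice in Section 6.1. Full column rank of $W$ is an open condition by (F4).

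For density, calibrated signal laws correspond through (2) to finite measures $\nu$ with $\int s\,d\nu=\mathbf 1$. Partition the simplex finely and move the mass of each piece to its barycenter. This preserves the constraint. Then mix, with a small weight, with the measure that has a unit atom at each vertex. The resulting signal law is calibrated and finite-valued, and every label occurs at every $z$. It can be made arbitrarily close to the original, and case (ii) applies to it. ∎

## S6. Proof of Theorem 4 (three or more classes)

**(a)** By (3) and the definition of $C$,

$$
F_i^t=\{C^\top(\tau-t)\}_i+\sum_a(t_a-t_i)J_{ai}.
$$

To prove (8), it suffices to show that for each class $a$,

$$
\sum_{\rm cyc}(t_j-t_l)(t_a-t_i)\,T_jT_lJ_{ai}=0,
$$

where the sum runs over the cyclic permutations of $(i,j,l)$.

If $a\notin\{i,j,l\}$, relation (4) makes $T_jT_lJ_{ai}$ symmetric in $i,j,l$. The sum then vanishes because $\sum_{\rm cyc}(t_j-t_l)(t_a-t_i)=0$. If $a=i$, the sum is

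$$
(t_i-t_j)(t_l-t_i)\,T_i\,(T_lJ_{ij}-T_jJ_{il}),
$$

which is zero by (4). The cases $a=j$ and $a=l$ follow by cyclic symmetry.

Let another model have the same $q$ and $\Gamma$ on $U$, and effect $\tau'$. Applying (8) in that model with $t=\tau'$ gives $\Lambda_{ijl}(\tau',F^{\tau'})=0$ on $U$. Applying (8) in the true model then gives

$$
\Lambda_{ijl}\big(\tau',C^\top(\tau-\tau')\big)=0
$$

on $U$ for all triples. Condition R′ implies $\tau'=\tau$ or $\tau'=0$. In the latter case $C^\top\tau=\Gamma=0$ on $U$, and Condition R′ gives $\tau=0$ as well.

Once $\tau$ is known, so is $y=J^\top\tau=\Gamma+(\tau^\top r)q$. Multiplying (4) by $\tau_j$ and summing over $j$ gives $\tau_iJ_{ik}-\tau_kJ_{ki}=T_iy_k-T_ky_i$. Together with (6),

$$
(\tau_i-\tau_k)J_{ik}=T_iy_k-T_ky_i-\tau_k(T_iq_k-T_kq_i).
$$

This identifies $J_{ik}$ when $\tau_i\ne\tau_k$.

**(b)** On the given open set, put $\bar\delta=\delta^\top r$, so that $(C^\top\delta)_i=\sum_a\delta_aQ_{ai}r_a-\bar\delta q_i$. For $j\ne l$, the operator $T_jT_l$ annihilates linear functions of $r$. Also $\partial_j\bar\delta=r_j(\delta_j-\bar\delta)$ and $\partial_jq_i=r_j(Q_{ji}-q_i)$. Using (S.1),

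$$
T_jT_l(C^\top\delta)_i=-r_jr_l\big\{(\delta_j-\bar\delta)(Q_{li}-q_i)+(\delta_l-\bar\delta)(Q_{ji}-q_i)\big\}.
$$

Thus $\Lambda_{ijl}(t,C^\top\delta)$ agrees on the open set with a polynomial in $r$. If it vanishes there, that polynomial vanishes on the whole simplex. At $r_j=r_l=1/2$, the two terms with a factor $r_i$ drop out, and the polynomial equals

$$
\tfrac18(t_j-t_l)(\delta_j-\delta_l)(Q_{ji}-Q_{li}).
$$

So if all $\Lambda_{ijl}(t,C^\top\delta)$ vanish on $U$, then $(t_j-t_l)(\delta_j-\delta_l)=0$ for every pair. If $\delta\ne0$, fact (F3) makes $t$ constant, and hence $t=0$.

**(c)** Under Condition R′, each pair of unit vectors $(t,\delta)$ has a triple and a test function on which $\Lambda_{ijl}(t,C^\top\delta)$ is nonzero. The same choice works near $(t,\delta)$. By compactness, finitely many choices cover all pairs, which gives (9). Conversely, (9) implies Condition R′. The coefficients of $\beta$ are continuous in the signal law by (F4), so the condition is open.

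For density, first approximate the signal law by a finite-valued one. Choose a stochastic matrix $E$ whose entries are distinct within each column. Mix $P_j$, with weight $\epsilon$, with the law that puts mass $E_{ji}$ on vertex $i$. This replaces $Q$ by $(1-\epsilon)Q+\epsilon E$. On a fixed cell meeting $U$, the hypothesis of (b) holds for all but finitely many $\epsilon$. ∎

## S7. Proof of Proposition 5 (two classes)

Label 1 is assigned exactly when $\log(s_2/s_1)\le z$. Hence any two nondecreasing right-continuous functions from $\mathbb R$ to $[0,1]$ are the functions $Q_{11},Q_{21}$ of some signal law.

In the given model, $C_{11}\ge0$ by calibration, and

$$
dq_1=r_1\,dQ_{11}+r_2\,dQ_{21}+C_{11}\,dz\ge0 .
$$

So for $0<\lambda<1$, the functions $\tilde Q_{j1}=\lambda Q_{j1}+(1-\lambda)q_1$ come from a signal law. It has $\tilde q=q$ and $\tilde C=\lambda C$.

Put $\tilde\tau=\tau/\lambda$ and $\tilde\mu=\mu+(\tau-\tilde\tau)^\top r$. For $\lambda$ near $1$, the mean $\tilde\mu+\tilde\tau^\top g$ lies in $[0,1]$. Draw $Y$ as a Bernoulli variable with this mean given $(G,s,X)$. The two models share $\mathbb E[Y\mid X]$, $\mathbb E[h\mid X]$ and $\operatorname{Cov}(h,Y\mid X)$. These determine the conditional law of the binary pair $(Y,H)$. ∎

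## S8. Proof of Theorem 6 (inference from hard labels)

*Linear expansion.* Consider one coefficient of the polynomial $\hat\Psi(t)-\Psi(t)$, with corresponding weights $\Phi,\Xi$ and influence term $\xi$. Conditionally on the other folds, the bias of a summand is

$$
\int\Big(\frac f{\hat f}-1\Big)\big\{\Phi(\Gamma-\hat\Gamma)+\Xi(q-\hat q)\big\}dz+\int\frac f{\hat f}\,\Phi\,(q-\hat q)(m-\hat m)\,dz .
$$

This is $o_P(n^{-1/2})$ by Cauchy–Schwarz and Assumption 5. On $\{Z\in V\}$, the boundedness conditions give

$$
\|\hat\xi-\xi\|\le c\,(1+|Y|)\big(|\hat f-f|+|\hat m-m|+\|\hat q-q\|+\|\hat\Gamma-\Gamma\|\big)(Z).
$$

The conditional second moment of $\hat\xi-\xi$ is therefore $o_P(1)$. By Chebyshev's inequality within each fold, the coefficient equals $n^{-1}\sum_u\xi_u+o_P(n^{-1/2})$, where $\xi$ has mean zero and finite variance.

All coefficients of $\hat\Psi-\Psi$ are thus $O_P(n^{-1/2})$. Since $\Psi(\tau)=0$,

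$$
\zeta_n:=\sqrt n\,\hat\Psi(\tau)\xrightarrow{d}\mathcal N\big(0,\mathbb E[\xi(\tau)\xi(\tau)^\top]\big).
$$

**(a)** Here $\hat\Psi(t)=\hat\Psi(\tau)-\hat W(t-\tau)$, and $\hat W\to W$ in probability. With probability tending to one, $\sqrt n(\hat\tau-\tau)=\hat W^+\zeta_n$. This gives (10).

**(b)** The polynomial $\hat\Psi-\Psi$ has only linear and quadratic terms. Hence, for all $t$,

$$
\|\hat\Psi(t)-\Psi(t)\|\le\epsilon_n\|t\|(1+\|t\|),\qquad \epsilon_n=O_P(n^{-1/2}).
$$

Letting $t\to\tau$ shows that the infimum of the criterion is at most $\epsilon_n(1+\|\tau\|)$, even when $\tau=0$. By (9), $\|\Psi(t)\|/\|t\|\ge\kappa\|t-\tau\|$. Therefore

$$
(\kappa-\epsilon_n)\|\hat\tau-\tau\|\le2\epsilon_n(1+\|\tau\|)+1/n,
$$

which proves the rate.

If $\tau\ne0$, then $W$ has full column rank by (9). Uniformly over bounded $v$, the criterion at $\tau+v/\sqrt n$, multiplied by $\sqrt n\|\tau\|$, equals $\|\zeta_n-Wv\|+o_P(1)$. Both $\hat v=\sqrt n(\hat\tau-\tau)$ and $v_n=W^+\zeta_n$ are $O_P(1)$, so

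$$
\|\zeta_n-W\hat v\|\le\|\zeta_n-Wv_n\|+o_P(1).
$$

Since $\zeta_n-Wv_n$ is orthogonal to the range of $W$, it follows that $W(\hat v-v_n)=o_P(1)$. This gives (10).

*Variance estimate.* In both cases $-\nabla\Psi(\tau)=W$, so $\hat W$ is consistent. The coefficients of $\hat\xi_u(t)$ converge to those of $\xi_u(t)$ in empirical mean square. Together with consistency of $\hat\tau$ and the law of large numbers, this gives consistency of $n^{-1}\sum_u\hat\xi_u(\hat\tau)\hat\xi_u(\hat\tau)^\top$. ∎

## S9. Proofs of Proposition 7 and Remark 1 (finite designs and nuisance rates)

Let $z^*:V\to\mathbb R^K$ be measurable with $\|z^*(z)-z\|\le\Delta$. For fixed $s$, the labels at $z$ and $z^*(z)$ can differ only if $z$ is within $\Delta$ of one of at most $\binom L2$ hyperplanes. Such points of $V$ have measure $O(\Delta)$, uniformly in $s$. Integrating over $s$ and using that $r$ is Lipschitz,

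$$
\int_V\big\{\|q(z)-q(z^*)\|+\|C(z)-C(z^*)\|\big\}\,dz\le c\,\Delta, \tag{S.9}
$$

with $c$ independent of the signal law.

*Proposition 7.* In each of the two models, define $\Gamma=C^\top\tau$ on all of $\mathbb R^K$ and form $\Psi$ as in Section 6.1. The models agree in $q$ and $\Gamma$ at the atoms of $Z$. Taking $z^*(z)$ to be an atom within distance $\Delta$ in (S.9),

$$
\int_V\|q-q'\|\,dz\le c\,\Delta,\qquad \int_V\|\Gamma-\Gamma'\|\,dz\le c\,\Delta(\|\tau\|+\|\tau'\|).
$$

The moment function of the second model vanishes at $\tau'$. By the degrees of $\Phi_t$ and $\Xi_t$, the norm $\|\Psi(\tau')\|$ is at most $c\Delta(\|\tau\|+\|\tau'\|)$ with calibration, and at most $\|\tau'\|$ times this bound without it. Admissibility gives

$$
\|\tau'-\tau\|\le c\,\Delta(\|\tau\|+\|\tau'\|), \tag{S.10}
$$

except possibly when $\tau'=0$ in the second construction. In that case $\Gamma'=0$, and any unit vector $t$ gives

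$$
\kappa\|\tau\|\le\|\beta(t,\tau)\|=\Big\|\int\Phi_t\Gamma\,dz\Big\|\le c\,\Delta\|\tau\|,
$$

which is again (S.10). Now use $\|\tau'\|\le\|\tau\|+\|\tau'-\tau\|$ and take $c\Delta_0\le1/2$.

*Remark 1.* Estimate $q$ and $\mathbb E[hY\mid Z]=\Gamma+qm$ by averages over cubes of side $b$. Both functions are bounded, and $m$ is Hölder of order above $1/2$. By (S.9), applied on a compact neighborhood of $V$, their squared approximation errors are $O(b)$. The squared estimation errors of partitioning estimates are $O_P(1/(nb^K))$ (Györfi et al., 2002, Chapter 4). Taking $b=n^{-1/(K+1)}$ gives $L_2$ errors of order $n^{-1/(2K+2)}$.

Kernel and local polynomial estimates of $f$ and $m$ have $L_2$ errors of order $n^{-\alpha/(2\alpha+K)}$ under Hölder order $\alpha$ (see Stone, 1982). For $\alpha>K^2/2$ this is $o(n^{-K/(2K+2)})$. Estimate $\Gamma$ by subtracting $\hat q\hat m$ from the estimate of $\mathbb E[hY\mid Z]$, and truncate all estimates at fixed bounds satisfied by their targets. Each product in Assumption 5 is then $o_P(n^{-1/2})$. ∎
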